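\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[A square-root law for gradient-push with tracking steps]
{A square-root law for the worst-case accuracy of linear methods that combine gradient-push with tracking steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C25, 68Q17, 68W15}

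\begin{abstract}
The gradient-push algorithm with constant stepsize stalls near the minimizer, whereas Push-DIGing, which tracks the gradient in every round, converges linearly. We determine how much tracking is needed when the local costs are $\mu$-strongly convex and $L$-smooth and the network is a static directed graph with mixing rate $\rho$. We consider all methods that evaluate one gradient per round, form linear combinations with coefficients common to the agents, and push every stored vector through the network, except for a private memory that can be rewritten only in $M$ \emph{tracking rounds}. If these rounds leave stretches of lengths $\ell_0,\dots,\ell_M$, the best worst-case error $\ep$ satisfies
\[
\log\frac1\ep\approx\sqrt{2ab}\,\sum_{k=0}^M\sqrt{\ell_k},\qquad a=-\log\big(1-\sqrt{\mu/L}\big),\quad b=-\log\rho,
\]
up to a factor arbitrarily close to one and an additive term $O(M+1)$. The worst case is over networks of all sizes with bounded push-sum imbalance; the hard network for $T$ rounds has $2T+2$ agents. Consequently, when $M=o(\log(1/\ep))$, the optimal number of rounds in this class is asymptotic to $\log^2(1/\ep)/(2ab(M+1))$. A linear rate, uniform over these networks, requires $M$ to be at least of order $\log(1/\ep)$. The bound is attained by an explicit algorithm that interleaves the two kinds of rounds.
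\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

This paper is concerned with the distributed minimization problem
\begin{equation}\label{eq-1-1}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which agent $i$ has access to the cost $f_i$ alone and messages travel along the edges of a directed graph. The costs will be strongly convex, and $x_*$ denotes the minimizer of $f$.

Let $W$ be a column stochastic matrix of communication weights, and let $y(t)=W^t1_n$ be the push-sum weights. For $w=(w_1,\dots,w_n)\in(\R^d)^n$ we write $(Ww)_i=\sum_jW_{ij}w_j$, $(w/y)_i=w_i/y_i$ and $\nabla F(w)_i=\nabla f_i(w_i)$. The gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} is
\begin{equation}\label{eq-1-2}
z(t)=w(t)/y(t),\qquad w(t+1)=W\big(w(t)-\alpha(t)\nabla F(z(t))\big).
\end{equation}
The Push-DIGing algorithm \cite{NOS,XXK} uses the same $z(t)$ and adds a variable that tracks the average gradient:
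\begin{equation}\label{eq-1-3}
\begin{split}
w(t+1)&=Ww(t)-\alpha \mathbf v(t),\\
\mathbf v(t+1)&=W\mathbf v(t)+\nabla F(z(t+1))-\nabla F(z(t)),
\end{split}
\end{equation}
with $\mathbf v(0)=\nabla F(z(0))$.

We fix numbers $0<\mu<L$, $\rho\in(0,1)$ and $\delta\ge1$. A problem, with any $n$ and $d$, is called \emph{admissible} if it meets the next three assumptions. The norm $|||\cdot|||_\pi$ is defined at the end of this section.

\begin{ass}\label{ass-1}
The matrix $W$ is nonnegative and column stochastic, its diagonal is positive, and its graph is strongly connected. With $\pi$ the probability vector satisfying $W\pi=\pi$, we have
\[
|||W-\pi1_n^\top|||_\pi\le\rho\qquad\text{and}\qquad \delta^{-1}\le y_i(t)\le\delta\quad\text{for all } i,t.
\]
\end{ass}

\begin{ass}\label{ass-2}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth.
\end{ass}

\begin{ass}\label{ass-3}
We have $\|x_*\|\le1$ and $\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)\|^2\le1$.
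\end{ass}

Any matrix as in the first sentence of Assumption \ref{ass-1} satisfies the two bounds for some $\rho<1$ and $\delta$; see \cite{NO,XSKK}. Assumption \ref{ass-3} fixes the scale for methods started at the origin.

Choi, Choi and Kim \cite{CCK} proved that \eqref{eq-1-2}, with a constant stepsize $\alpha$ as large as $c/L$, converges linearly to an $O(\alpha)$-neighborhood of $x_*$. They mention two routes from there to the exact minimizer: reducing the stepsize repeatedly, and switching to \eqref{eq-1-3}. The second route is their hybrid algorithm, which they study numerically. Exact convergence without tracking can also be obtained by inserting more and more averaging rounds between gradient steps \cite{CO,JXM,BBKW,LFYL}. For strongly convex costs on undirected graphs this reaches accuracy $\ep$ in $O(\log^2(1/\ep))$ rounds \cite{BBKW,LFYL}. Tracking in every round needs only $O(\log(1/\ep))$ rounds \cite{NOS,XXK}.

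These results do not describe what lies between the two extremes. The complexity lower bounds of \cite{SBBLM,KGGR} allow unrestricted local memory and are linear in $\log(1/\ep)$. The work \cite{SVL} shows that time-invariant exact methods need more than one state per agent, but it does not address how often the extra state has to be refreshed.

\subsection{New results for methods with few tracking rounds}
In \eqref{eq-1-2}, everything an agent holds is pushed through the network in each round. In \eqref{eq-1-3}, an agent also keeps an unmixed copy of its last gradient, which it subtracts from the next one. The following definition isolates this difference and leaves the rest of the method free.

\begin{defn}\label{def-1}
Let $T\ge1$ and $\cT\subset\{0,\dots,T-1\}$. An \emph{execution with tracking rounds $\cT$} is a sequence $z(t)=w(t)/y(t)$, $0\le t\le T$, with $w(t)\in\cA_t+\cB_t$. Here the subspaces $\cA_t,\cB_t\subset(\R^d)^n$ are given by $\cA_0=\cB_0=\{0\}$ and
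\begin{equation}\label{eq-1-4}
\begin{gathered}
\cS_t=\cA_t+\cB_t+\spn\{\nabla F(z(t))\},\\
\cA_{t+1}=W\cS_t,\qquad
\cB_{t+1}=\begin{cases}\cS_t&\text{if }t\in\cT,\\ \cB_t&\text{if }t\notin\cT.\end{cases}
\end{gathered}
\end{equation}
Its error is $\err=\big(\frac1n\sum_{i=1}^n\|z_i(T)-x_*\|^2\big)^{1/2}$. A \emph{method} is any rule that selects an execution for each problem.
\end{defn}

Thus $\cA_t$ is the pushed memory and $\cB_t$ is the private memory. Both have unlimited size. The private memory can be read at any time, but it is written only in tracking rounds.

Gradient-push with arbitrary real stepsizes has $\cT=\emptyset$, and so does any momentum variant whose momentum vectors are pushed along with the iterate. Push-DIGing has $\cT=\{0,\dots,T-1\}$, since induction gives $\mathbf v(t)\in\cS_t$ and $w(t+1)\in W\cS_t+\cS_t$. For the hybrid algorithm of \cite{CCK}, the set $\cT$ is a final segment.

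\smallskip
\noindent\textbf{Problem.} How many tracking rounds are needed for a given accuracy, and where should they be placed?
\smallskip

Write $M=|\cT|$. Removing $\cT$ from $\{0,\dots,T-1\}$ leaves $M+1$ possibly empty \emph{stretches} of consecutive rounds. We denote their lengths by $\ell_0,\dots,\ell_M$ and set
\[
\Gamma(\cT)=\sum_{k=0}^M\sqrt{\ell_k},\qquad a=\log\frac1{1-\sqrt{\mu/L}},\qquad b=\log\frac1\rho .
\]
Our main theorem says that a long stretch of length $\ell$ contributes about $\sqrt{2ab\ell}$ to $\log(1/\err)$, regardless of what was stored before it began.

\begin{thm}\label{thm-1}
For each $\theta\in(0,1)$ there is a constant $C=C(\theta,\mu,L,\rho,\delta)$ such that the following hold for every $T\ge1$.
\begin{enumerate}
\item There is an admissible problem, with $n=2T+2$ agents and a doubly stochastic $W$, on which every execution, with any set $\cT$ of tracking rounds, satisfies
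\[
\min_{1\le i\le n}\|z_i(T)-x_*\|\ge\exp\Big(-(1+\theta)\sqrt{2ab}\,\Gamma(\cT)-C(M+1)\Big).
\]
\item For every $\cT$ and every admissible problem, Algorithm \ref{algo} below, with parameters depending only on $\theta,\mu,L,\rho,\delta$, produces an execution with tracking rounds $\cT$ such that
\[
\err\le\exp\Big(-(1-\theta)\sqrt{2ab}\,\Gamma(\cT)+C(M+1)\Big).
\]
\end{enumerate}
\end{thm}

The problem in part (1) is chosen before the method and before $\cT$. The coefficients and the tracking rounds may therefore be adaptive, random, or tuned with full knowledge of the costs.

Let $T_*(\ep,M)$ be the least $T$ for which some method with at most $M$ tracking rounds has $\err\le\ep$ on every admissible problem. Optimizing over $\cT$ gives the trade-off between tracking and communication, with its leading constant.

\begin{cor}\label{cor-1}
For each $\theta\in(0,1)$ there is $C=C(\theta,\mu,L,\rho,\delta)$ such that, for all integers $M\ge0$ and all $K=\log(1/\ep)\ge1$,
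\[
(1-\theta)\frac{K^2}{2ab(M+1)}-CK\ \le\ T_*(\ep,M)\ \le\ (1+\theta)\frac{K^2}{2ab(M+1)}+CK .
\]
In particular, as $\ep\to0$, we have $T_*\sim K^2/(2ab(M+1))$ whenever $M=o(K)$. Moreover, $T_*=O(K)$ if and only if $K=O(M+1)$.
\end{cor}

For large $L/\mu$ and $\rho$ near one, $1/(2ab)$ is close to $\sqrt{L/\mu}/(2(1-\rho))$. Table \ref{tab-1} compares the corollary with earlier results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Ref.&Tracking rounds&Rounds for error $e^{-K}$&Type of bound\\ \hline
\cite{CCK}, constant stepsize&none&stalls at error $O(\alpha)$&upper\\ \hline
\cite{BBKW}, undirected graphs&none&$O(K^2)$&upper\\ \hline
\cite{NOS,XXK}&all&$O(K)$&upper\\ \hline
Corollary \ref{cor-1}&$M=o(K)$&$\sim K^2/(2ab(M+1))$&upper and lower\\ \hline
Corollary \ref{cor-1}&$M\ge cK$&$O(K)$&upper\\ \hline
\end{tabular}
\vspace{0.1cm}
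\caption{\footnotesize Communication rounds for smooth strongly convex costs. The last two rows refer to the methods of Definition \ref{def-1} and to the worst admissible problem.}\label{tab-1}
\end{table}

The main difficulty is the lower bound for $M\ge1$. If the local costs differ only by linear terms, one stored gradient cancels their differences forever. A hard problem must instead keep producing disagreement that no earlier gradient could have revealed. We start from the worst-case function of Drori and Taylor \cite{DT} for centralized optimization, written as a chain of links that open one at a time. We alter it in two ways. Each open link emits a signal that differs among the agents. A new link can open only after the signals of the earlier links have been averaged away or cancelled. Private memory can cancel the signals it has recorded, but it contains no trace of the links opened since the last tracking round.

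\subsection{Interleaving gradient-push rounds with tracking rounds}
Theorem \ref{thm-1} also shows that the position of the tracking rounds matters. If all $M$ of them come last, as in the hybrid algorithm of \cite{CCK}, then $\Gamma(\cT)=\sqrt{T-M}$. For $M=o(K)$ such a method needs at least $(1-o(1))K^2/(2ab)$ rounds in the worst case, as many as if it never tracked. Spreading the same tracking rounds evenly divides this number by $M+1$. This is consistent with the experiments in \cite{CCK}, where most rounds are tracking rounds.

Algorithm \ref{algo} attains the bound. It runs blocks of $H$ steps of the optimal centralized method of Taylor and Drori \cite{TD}, whose coefficients $\alpha_{k,l}$ are recalled in Theorem \ref{thm-2-1}. The number $m_j$ of rounds per step grows linearly in the block counter $j$, as in \cite{CO,BBKW}, and the counter returns to zero after each tracking step. The variable $Q$ is private. To \emph{push} means to end the current round by multiplying $X,V,G_0,\dots,G_{H-1}$ and $y$ by $W$. Each message thus carries $H+2$ vectors, a number independent of $T$. Correcting a gradient by an occasionally refreshed stored gradient is the idea of SVRG \cite{JZ}, and it appears in decentralized optimization as snapshot gradient tracking \cite{SSPY}.

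\begin{algorithm}
\caption{Interleaved algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $X=V=Q=G_0=\dots=G_{H-1}=0\in(\R^d)^n$ and $y=1_n$.
\LOOP
\STATE $j\leftarrow0$.
\WHILE{the $Hm_j$ rounds starting with the current one lie in $\{0,\dots,T-1\}\setminus\cT$}
\FOR{$k=0$ to $H-1$}
\STATE $z\leftarrow(X-\sum_{l<k}\alpha_{k,l}G_l)/y$;\quad $G_k\leftarrow V+\nabla F(z)-Q$;\quad push $m_j$ times.
\ENDFOR
\STATE $X\leftarrow X-\sum_{l<H}\alpha_{H,l}G_l$;\quad $j\leftarrow j+1$.\hfill(end of a \emph{block})
\ENDWHILE
\STATE Push until the current round belongs to $\cT$.
\STATE $z\leftarrow X/y$;\quad $V\leftarrow V+\nabla F(z)-Q$;\quad $Q\leftarrow\nabla F(z)$.\hfill(\emph{tracking step})
\STATE Push $m_j$ times, ignoring any further rounds of $\cT$.\hfill(\emph{waiting period})
\ENDLOOP
\ENSURE Stop after $T$ pushes, executing line 7 if a block ends then. Return $X/y$.
\end{algorithmic}
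\end{algorithm}

\begin{rem}\label{rem-1}
We point out the limits of the lower bound. It allows one gradient evaluation per agent and round, and the coefficients must be common to the agents. Every write to private memory counts as a tracking round, including the update of an unmixed momentum buffer.

The hard network is a weighted complete digraph whose size grows with $T$, and some growth is unavoidable. Indeed, if $W$ is doubly stochastic, then $\frac1n1_n1_n^\top$ is a linear combination of $W,\dots,W^n$ by the Cayley--Hamilton theorem. A method that knows $W$ can therefore average a gradient exactly by evaluating it at the same point in $n$ consecutive rounds.
\end{rem}

Section \ref{sec-2} defines the hard problem and states the intermediate results. Section \ref{sec-3} establishes the properties of the hard costs, and Section \ref{sec-4} uses them to prove part (1) of Theorem \ref{thm-1}. Section \ref{sec-5} analyzes Algorithm \ref{algo} and completes the proofs of Theorem \ref{thm-1} and Corollary \ref{cor-1}.

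\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $1_n=(1,\dots,1)^\top\in\R^n$.
\item For $w\in(\R^d)^n$ we put $\bar w=\frac1n\sum_iw_i$ and $\|w\|_\pi=\big(\frac1n\sum_i\|w_i\|^2/(n\pi_i)\big)^{1/2}$. The induced norm of an $n\times n$ matrix does not depend on $d$ and is written $|||\cdot|||_\pi$.
\item For $y\in\R^n$ and $x\in\R^d$ we put $y\otimes x=(y_1x,\dots,y_nx)$. Also, $\nabla F_*=\nabla F(1_n\otimes x_*)$.
\end{itemize}

\section{Convergence results and lower bounds}\label{sec-2}

This section states the results from which Theorem \ref{thm-1} will be assembled. We first recall the centralized method used in Algorithm \ref{algo}.

\begin{thm}[{\cite[Theorem 3]{TD}}]\label{thm-2-1}
For each integer $H\ge1$ there are real numbers $\alpha_{k,l}$, $0\le l<k\le H$, depending only on $H,\mu,L$, with the following property. If $f$ is $\mu$-strongly convex and $L$-smooth, and
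\begin{equation}\label{eq-2-1}
x_k=x_0-\sum_{l<k}\alpha_{k,l}\nabla f(x_l),\qquad1\le k\le H,
\end{equation}
then $\|x_H-x_*\|\le\sqrt{L/\mu}\,e^{-aH}\|x_0-x_*\|$.
\end{thm}

In the notation of \cite{TD}, our points $x_0,\dots,x_{H-1}$ are $y_0,\dots,y_{H-1}$, and our $x_H$ is $z_H$. We take $H$ so large that
\[
R:=2\sqrt{L/\mu}\,e^{-aH}<1,
\]
and for an integer $m_*\ge1$ we set
\begin{equation}\label{eq-2-2}
m_j=m_*+\Big\lceil\frac{j\log(1/R)}{b}\Big\rceil,\qquad\text{so that}\quad\rho^{m_j}\le\rho^{m_*}R^j .
\end{equation}

\begin{thm}\label{thm-2-2}
There are $m_*$ and $C$, depending only on $H,\mu,L,\rho,\delta$, with the following property. If Algorithm \ref{algo} completes $B$ blocks in total on an admissible problem, then $\err\le CR^B$.
\end{thm}

We turn to the hard problem. It has three free parameters,
\begin{equation}\label{eq-2-3}
0<r<1-\sqrt{\mu/L},\qquad r<\omega<1,\qquad\sigma>0,
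\end{equation}
which will eventually be taken close to $1-\sqrt{\mu/L}$, $1$ and $0$, respectively. Choose $h$ with $\mu<h<L(1-r)^2$, and put $\lambda=L-h>0$. Next choose $\nu>0$ and then $\chi>0$ so small that, with $\eta=\sigma(1-r)\chi$,
\begin{equation}\label{eq-2-4}
\frac{\eta}{1-\omega^2}\le h-\mu,\qquad
\Big(\chi+\frac{\eta}{\sqrt{1-\omega^2}}\Big)^2\le\nu\lambda,\qquad
\nu+\eta\le\frac{L(1-r)^2-h}{h\lambda}.
\end{equation}
Finally let $\beta_j=\beta_0r^j$, where $\beta_0=\min\{h,\sqrt{1-r^2}/\chi\}$. None of these constants depends on $T$.

Let $N=T+1$ and $d=N(N+2)$. A point of $\R^d$ is written as $x=(\xi,\zeta)$, where
\[
\xi=(\xi_1,\dots,\xi_N)\in\R^N,\qquad\zeta=(\zeta_0,\dots,\zeta_N)\in(\R^N)^{N+1}.
\]
We label the standard basis of each block $\zeta_i$ as $e_0,\dots,e_{N-1}$. For $0\le j\le N$ define
\[
\gamma_j(\zeta)=\eta\Big(\beta_j^2+\sum_{i<j}\omega^{2(j-i)}\|\zeta_i\|^2\Big)^{1/2},\qquad
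s_j(\zeta)=\gamma_j(\zeta)-\chi\langle e_0,\zeta_j\rangle .
\]
Consider the polytope
\[
\Theta=\{v=(v_0,\dots,v_N):\ v_0=\beta_0,\ \ 0\le v_j\le rv_{j-1}\text{ for }1\le j\le N\}.
\]
For $v\in\Theta$ we write $u_j=v_j-v_{j-1}$ and set
\[
\Lambda(v;x)=\sum_{j=1}^N\Big(u_j\xi_j-\frac{u_j^2}{2\lambda}-\frac{\beta_{j-1}v_j}{\lambda}-\frac{\nu v_j^2}2\Big)-\sum_{j=0}^Nv_js_j(\zeta).
\]
The basic function is
\begin{equation}\label{eq-2-5}
\varphi(x)=\frac h2\|x\|^2+\max_{v\in\Theta}\Lambda(v;x).
\end{equation}
Since $\Lambda(\cdot\,;x)$ is strongly concave on $\Theta$, the maximum is attained at a unique point $v(x)$. We say that \emph{link $j$ is open at $x$} if $v_j(x)>0$. The block $\zeta_j$ carries the signal of link $j$. The term $\gamma_j$ keeps link $j$ closed while the earlier signals are large.

Let $U$ be the signed shift given by $Ue_k=e_{k+1}$ for $k<N-1$ and $Ue_{N-1}=-e_0$. It is orthogonal, and $U^N=-I$ on $\R^N$. We let it act on $\R^d$ by $U(\xi,\zeta)=(\xi,U\zeta_0,\dots,U\zeta_N)$. The agents are indexed by the integers modulo $n=2N$, and the hard problem is
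\begin{equation}\label{eq-2-6}
f_k(x)=\varphi(U^kx),\qquad (Ww)_k=\rho\,w_{k-1}+(1-\rho)\bar w .
\end{equation}

\begin{thm}\label{thm-2-3}
The problem \eqref{eq-2-6} is admissible. Its minimizer is $x_*=(\xi^*,0)$, where $\xi_j^*=(\beta_{j-1}-\beta_j)/h$.
\end{thm}

Given an execution on this problem, let $\tau_j$ be the first round $t\le T-1$ in which link $j$ is open at $z_0(t)$. We put $\tau_j=\infty$ if there is no such round. The next theorem is the core of the lower bound. It shows that, in the absence of tracking, the time needed to open a link grows linearly from one link to the next.

\begin{thm}\label{thm-2-4}
Consider any execution on the problem \eqref{eq-2-6}. Let $0\le i\le j<N$, and suppose that $\tau_{j+1}<\infty$ and that no round $t$ with $\tau_i\le t<\tau_{j+1}$ belongs to $\cT$. Then
\[
\Big(\frac{1+\sigma}{\rho}\Big)^{\tau_{j+1}-\tau_j}\ \ge\ \eta\omega\chi\sigma\Big(\frac\omega r\Big)^{j-i}.
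\]
\end{thm}

Theorems \ref{thm-2-3}, \ref{thm-2-4} and \ref{thm-2-2} are proved in Sections \ref{sec-3}, \ref{sec-4} and \ref{sec-5}, respectively.

\section{Properties of $\varphi$}\label{sec-3}

In this section we compute the gradient of $\varphi$, find a necessary condition for a new link to open, and prove Theorem \ref{thm-2-3}. We use repeatedly that every $v\in\Theta$ satisfies
\begin{equation}\label{eq-3-0}
0\le v_j\le r^{j-i}v_i\le\beta_j\qquad\text{for }i\le j.
\end{equation}

\begin{lem}\label{lem-3-1}
The function $\varphi$ is $\mu$-strongly convex and $L$-smooth, and $\nabla\varphi(x)=hx+g(x)$. With $v=v(x)$, the $\xi_j$-component and the $\zeta_i$-component of $g(x)$ are
\begin{equation}\label{eq-3-1}
g^\xi_j=v_j-v_{j-1},\qquad g^\zeta_i=\chi v_ie_0-\psi_i\zeta_i ,
\end{equation}
where the scalar $\psi_i=\psi_i(x)\ge0$ satisfies $\psi_i\|\zeta_i\|\le\sigma\chi v_i$.
\end{lem}

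\begin{proof}
Let $\Omega_j$ be the diagonal map that multiplies $\zeta_i$ by $\omega^{j-i}$ for $i<j$ and by $0$ for $i\ge j$. Then $\gamma_j=\eta(\beta_j^2+\|\Omega_j\zeta\|^2)^{1/2}$, and
\[
0\preceq\nabla^2\gamma_j\preceq\frac{\eta}{\beta_j}\Omega_j^2,\qquad\sum_{j=0}^N\Omega_j^2\preceq\frac{1}{1-\omega^2}I .
\]
By \eqref{eq-3-0} and the first condition in \eqref{eq-2-4}, every $v\in\Theta$ satisfies
\begin{equation}\label{eq-3-2}
-(h-\mu)I\preceq\nabla_x^2\Lambda(v;x)\preceq0 .
\end{equation}
Hence $\varphi-\frac\mu2\|\cdot\|^2$ is a maximum of convex functions, and $\varphi$ is $\mu$-strongly convex.

The second condition in \eqref{eq-2-4} shows that $s=(s_0,\dots,s_N)$ satisfies
\begin{equation}\label{eq-3-3}
\|s(\zeta')-s(\zeta)\|\le\Big(\chi+\frac{\eta}{\sqrt{1-\omega^2}}\Big)\|\zeta'-\zeta\|\le\sqrt{\nu\lambda}\,\|\zeta'-\zeta\|.
\end{equation}
Fix $x=(\xi,\zeta)$ and $x'=(\xi',\zeta')$. Put $v=v(x)$, and let $v'\in\Theta$ have differences $u'_j$. The function $\Lambda(\cdot\,;x)$ is quadratic and is maximized over $\Theta$ at $v$, so
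\[
\Lambda(v';x)-\Lambda(v;x)\le-\frac{\|u'-u\|^2}{2\lambda}-\frac\nu2\|v'-v\|^2 .
\]
Replacing $x$ by $x'$ adds $\langle u'-u,\xi'-\xi\rangle-\langle v'-v,s(\zeta')-s(\zeta)\rangle$ to the left side. Young's inequality and \eqref{eq-3-3} then give
\[
\Lambda(v';x')-\Lambda(v;x')\le\frac\lambda2\|\xi'-\xi\|^2+\frac{\|s(\zeta')-s(\zeta)\|^2}{2\nu}\le\frac\lambda2\|x'-x\|^2 .
\]
Define $g(x)=\nabla_x\Lambda(v;x)$, with $v$ held fixed. By \eqref{eq-3-2} we have $\Lambda(v;x')\le\Lambda(v;x)+\langle g(x),x'-x\rangle$. Maximizing over $v'$ and using $h+\lambda=L$, we obtain
\[
\varphi(x')\le\varphi(x)+\langle hx+g(x),x'-x\rangle+\frac L2\|x'-x\|^2 .
\]
Since $\varphi$ is convex, this bound shows that $hx+g(x)$ is its only subgradient at $x$. Thus $\varphi$ is differentiable, and it is $L$-smooth by \cite[Theorem 2.1.5]{N}.

Differentiating $\Lambda$ gives \eqref{eq-3-1} with $\psi_i=\sum_{j>i}v_j\eta^2\omega^{2(j-i)}/\gamma_j$. Since $\gamma_j\ge\eta\omega^{j-i}\|\zeta_i\|$ for $j>i$, we conclude from \eqref{eq-3-0} that
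\[
\psi_i\|\zeta_i\|\le\eta\sum_{j>i}v_j\le\frac{\eta v_i}{1-r}=\sigma\chi v_i .\qedhere
\]
\end{proof}

For $1\le l\le N$, with the convention $\xi_{N+1}=u_{N+1}=0$, we have
\begin{equation}\label{eq-3-4}
\frac{\partial\Lambda}{\partial v_l}=\Big(\xi_l-\frac{u_l}\lambda\Big)-\Big(\xi_{l+1}-\frac{u_{l+1}}\lambda\Big)-\frac{\beta_{l-1}}\lambda-\nu v_l-s_l(\zeta).
\end{equation}

\begin{lem}\label{lem-3-2}
Let $1\le j\le N$. Suppose that $x=(\xi,\zeta)$ has $\xi_l=0$ for $l>j$ and $\zeta_l=0$ for $l\ge j$. Then $v_l(x)=0$ for all $l>j$. Moreover, if $v_j(x)>0$, then $\xi_j>\gamma_j(\zeta)$.
\end{lem}

\begin{proof}
Put $v=v(x)$. If $v_j=0$, the claim follows from \eqref{eq-3-0}. Otherwise let $l\ge j$ be the largest index with $v_l>0$. We can decrease $v_l$ slightly without leaving $\Theta$, so \eqref{eq-3-4} is nonnegative. In that formula we have $u_l>-\beta_{l-1}$, $u_{l+1}\le0$, $\xi_{l+1}=0$ and $s_l=\gamma_l$. It follows that $\xi_l>\gamma_l(\zeta)>0$. The hypothesis on $\xi$ then forces $l=j$.
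\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-3}]
The matrix $W$ is positive and doubly stochastic, so $y(t)=1_n$ and $\pi=1_n/n$. The matrix $W-\pi1_n^\top$ vanishes on $1_n$ and acts as $\rho$ times an isometry on its orthogonal complement. This verifies Assumption \ref{ass-1}. Assumption \ref{ass-2} follows from Lemma \ref{lem-3-1}, because $U$ is orthogonal.

Let $x^\circ=(\xi^*,0)$ and $\beta=(\beta_0,\dots,\beta_N)\in\Theta$. At $v=\beta$ we have $u_l=-h\xi_l^*$, and hence $\xi^*_l-u_l/\lambda=L\xi_l^*/\lambda$. For $1\le l\le N$ we also have $\xi_l^*-\xi^*_{l+1}\ge(1-r)^2\beta_{l-1}/h$ and $s_l(0)=\eta\beta_l$. By \eqref{eq-3-4} and the third condition in \eqref{eq-2-4},
\[
\frac{\partial\Lambda}{\partial v_l}(\beta;x^\circ)\ge\beta_{l-1}\Big(\frac{L(1-r)^2-h}{h\lambda}-\nu-\eta\Big)\ge0 .
\]
Every $v\in\Theta$ lies below $\beta$ coordinatewise, so concavity yields $v(x^\circ)=\beta$.

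By Lemma \ref{lem-3-1}, the $\xi$-part of $\nabla\varphi(x^\circ)$ is zero and its $\zeta_i$-part is $\chi\beta_ie_0$. Now $\nabla f_k(x^\circ)=U^{-k}\nabla\varphi(x^\circ)$, and $\sum_{k=0}^{2N-1}U^{-k}e_0=0$. Hence $\nabla f(x^\circ)=0$, that is, $x_*=x^\circ$. Finally,
\[
\|x_*\|\le\sum_{j=1}^N\xi_j^*\le\frac{\beta_0}{h}\le1,\qquad\|\nabla f_k(x_*)\|\le\frac{\chi\beta_0}{\sqrt{1-r^2}}\le1,
\]
which gives Assumption \ref{ass-3}.
\end{proof}

\section{Lower bound for the distance between $z_i(T)$ and $x_*$}\label{sec-4}

Throughout this section we fix an execution on the problem \eqref{eq-2-6}. We prove Theorem \ref{thm-2-4} and deduce part (1) of Theorem \ref{thm-1}. The first step uses symmetry to reduce the network to a single agent. Put
\[
x(t)=(\xi(t),\zeta(t))=z_0(t),\qquad v(t)=v(x(t)),\qquad g(t)=g(x(t)),
\]
and define $P(\xi,\zeta)=(\xi,\rho U\zeta_0,\dots,\rho U\zeta_N)$.

\begin{lem}\label{lem-4-1}
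Every element of $\cA_t$ or $\cB_t$ has the form $\hat x=(U^{-k}x)_k$ with $x\in\R^d$. When $\hat x$ is identified with $x$, we have $x(t)\in\cA_t+\cB_t$ and
\begin{equation}\label{eq-4-1}
\cS_t=\cA_t+\cB_t+\spn\{g(t)\},\qquad\cA_{t+1}=P\cS_t .
\end{equation}
\end{lem}

\begin{proof}
We have $\nabla f_k(U^{-k}x)=U^{-k}\nabla\varphi(x)$. The average of $\hat x$ is $(\xi,0)$, so
\[
(W\hat x)_k=\rho U^{-k}Ux+(1-\rho)(\xi,0)=U^{-k}Px .
\]
Since $y(t)=1_n$, the claim follows from \eqref{eq-1-4} by induction, with $\nabla\varphi(x(t))$ in place of $g(t)$. These two vectors differ by $hx(t)$, which already lies in $\cA_t+\cB_t$.
\end{proof}

Let $\Pi_j$ be the coordinate projection that keeps $\xi_l$ for $l>j$ and $\zeta_l$ for $l\ge j$. It commutes with $P$.

\begin{lem}\label{lem-4-2}
For $0\le j\le N$ and $t\le\min\{\tau_j,T\}$ we have $\Pi_j\cA_t=\Pi_j\cB_t=\{0\}$. Furthermore, $\tau_0=0$, and $\tau_{j+1}>\tau_j$ whenever $j<N$ and $\tau_j$ is finite.
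\end{lem}

\begin{proof}
If $v_j(t)=0$, then $v_l(t)=0$ for all $l\ge j$, and Lemma \ref{lem-3-1} gives $\Pi_jg(t)=0$. The first claim follows from \eqref{eq-4-1} by induction on $t$.

Link $0$ is always open, so $\tau_0=0$. Since $x(0)=0$, Lemma \ref{lem-3-2} with $j=1$ gives $\tau_1>0$. For $j\ge1$ and $t\le\tau_j<\infty$ we have $\Pi_jx(t)=0$, and the same lemma gives $v_{j+1}(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-4}]
The space $\cB_t$ is constant for $\tau_i\le t\le\tau_{j+1}$. By Lemma \ref{lem-4-2}, we have $\Pi_i\cB_t=\{0\}$ in this range and $\Pi_i\cA_{\tau_i}=\{0\}$. Induction with \eqref{eq-4-1} shows that
\begin{equation}\label{eq-4-2}
\Pi_ix(t)\in\Pi_i\cA_t\subset\spn\{P^k\Pi_ig(t-k):1\le k\le t-\tau_i\}
\end{equation}
for $\tau_i\le t\le\tau_{j+1}$. In the same range we claim that
\begin{equation}\label{eq-4-3}
\zeta_i(t)\in\spn\{e_1,\dots,e_{t-\tau_i}\}.
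\end{equation}
Indeed, if this holds at the earlier times, then \eqref{eq-3-1} gives $g_i^\zeta(t-k)\in\spn\{e_0,\dots,e_{t-k-\tau_i}\}$. The map $U^k$ raises these indices by $k$ without wrapping around, because $t-\tau_i<N$. So \eqref{eq-4-3} follows from \eqref{eq-4-2}.

Now let $t=\tau_{j+1}$ and $m=\tau_{j+1}-\tau_j$. By \eqref{eq-4-2} there are real numbers $c_k$ with
\begin{equation}\label{eq-4-4}
\Pi_ix(t)=\sum_{k=1}^{t-\tau_i}c_kP^k\Pi_ig(t-k).
\end{equation}
We examine the components $\zeta_i$ and $\xi_{j+1}$ of this identity. Both are kept by $\Pi_i$.

Put $q_k=\chi\rho^kc_kv_i(t-k)$. By Lemma \ref{lem-3-1} and \eqref{eq-4-3}, the $\zeta_i$-component reads
\[
\zeta_i(t)=\sum_{k=1}^{t-\tau_i}q_kU^k(e_0+p_k),
\]
where $p_k\in\spn\{e_1,\dots,e_{t-k-\tau_i}\}$ and $\|p_k\|\le\sigma$. If $v_i(t-k)=0$, then $g_i^\zeta(t-k)=0$ and we take $p_k=0$. This system is triangular, since
\[
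\langle\zeta_i(t),e_k\rangle=q_k+\sum_{k'<k}q_{k'}\langle p_{k'},e_{k-k'}\rangle .
\]
Hence the sums $Z_k=|q_1|+\dots+|q_k|$ satisfy $Z_k\le(1+\sigma)Z_{k-1}+\|\zeta_i(t)\|$ with $Z_0=0$. It follows that
\begin{equation}\label{eq-4-5}
Z_m\le\frac{(1+\sigma)^m}{\sigma}\|\zeta_i(t)\| .
\end{equation}

Link $j+1$ is closed before round $t$, and link $j$ is closed before round $t-m$. The $\xi_{j+1}$-component of \eqref{eq-4-4} is therefore
\[
\xi_{j+1}(t)=-\sum_{k=1}^mc_kv_j(t-k).
\]
Using $v_j\le r^{j-i}v_i$ and \eqref{eq-4-5}, we find
\begin{equation}\label{eq-4-6}
\xi_{j+1}(t)\le\frac{r^{j-i}}{\chi\rho^m}Z_m\le\frac{r^{j-i}}{\chi\sigma}\Big(\frac{1+\sigma}\rho\Big)^m\|\zeta_i(t)\| .
\end{equation}

On the other hand, $\Pi_{j+1}x(t)=0$ by Lemma \ref{lem-4-2}, and link $j+1$ is open at $x(t)$. Lemma \ref{lem-3-2} gives
\begin{equation}\label{eq-4-7}
\xi_{j+1}(t)>\gamma_{j+1}(\zeta(t))\ge\eta\omega^{j+1-i}\|\zeta_i(t)\| .
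\end{equation}
Together, \eqref{eq-4-6} and \eqref{eq-4-7} force $\zeta_i(t)\ne0$. Dividing by $\|\zeta_i(t)\|$ yields the theorem.
\end{proof}

It remains to count the links that can be opened in each stretch.

\begin{proof}[Proof of Theorem \ref{thm-1} (1)]
Set
\[
a'=\log\frac\omega r,\qquad b'=\log\frac{1+\sigma}\rho,\qquad C_0=\max\{0,-\log(\eta\omega\chi\sigma)\},
\]
and let $C_1=2+2C_0/a'$. Let $J$ be the largest index with $\tau_J<\infty$. By Lemma \ref{lem-4-2} we have $J\le T-1$.

Partition $\{0,\dots,T-1\}$ into sets $I_0,\dots,I_M$, where $I_k$ consists of the $k$-th stretch and the tracking round that follows it, if any. Suppose that $I_k$ contains exactly $p$ of the opening times, say $\tau_i<\dots<\tau_{i+p-1}$, and that $p>C_1$. Only the last round of $I_k$ can belong to $\cT$, so Theorem \ref{thm-2-4} applies for $i\le j\le i+p-2$. Summing over these $j$ gives
\[
\ell_k\ge\tau_{i+p-1}-\tau_i\ge\sum_{q=0}^{p-2}\frac{a'q-C_0}{b'}=\frac{a'}{2b'}(p-1)(p-C_1)\ge\frac{a'}{2b'}(p-C_1)^2 .
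\]
In all cases, then, $p\le\sqrt{2b'\ell_k/a'}+C_1$. Adding these bounds over $k$, we get
\begin{equation}\label{eq-4-8}
J+1\le\sqrt{2b'/a'}\;\Gamma(\cT)+C_1(M+1).
\end{equation}

Since $\tau_{J+1}=\infty$ and $J+2\le N$, Lemma \ref{lem-4-2} gives $\xi_{J+2}(T)=0$. By Lemma \ref{lem-4-1}, all agents have the same $\xi$-part. Theorem \ref{thm-2-3} now shows that every agent $k$ satisfies
\[
\|z_k(T)-x_*\|\ge\xi^*_{J+2}=\frac{\beta_0(1-r)}h\,r^{J+1}.
\]
As $r\uparrow e^{-a}$, $\omega\uparrow1$ and $\sigma\downarrow0$, the quantity $\log(1/r)\sqrt{2b'/a'}$ tends to $\sqrt{2ab}$. We fix the parameters in \eqref{eq-2-3} so that it is at most $(1+\theta)\sqrt{2ab}$. The desired bound then follows from \eqref{eq-4-8}.
\end{proof}

\section{Convergence of the interleaved algorithm}\label{sec-5}

In this section we prove Theorem \ref{thm-2-2}, and then part (2) of Theorem \ref{thm-1} and Corollary \ref{cor-1}.

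Algorithm \ref{algo} produces an execution with tracking rounds $\cT$. Indeed, at the start of round $t$ its pushed variables lie in $\cA_t$ and $Q$ lies in $\cB_t$. The variable $Q$ changes only in rounds of $\cT$, and at most one gradient is evaluated per round. In a round without an evaluation we may take $w(t)=0$.

We measure the disagreement of a pushed variable $w$ by the seminorm
\[
\Delta(w)=\|w-y\otimes\bar w\|_\pi ,
\]
where $y$ is the current weight vector.

\begin{lem}\label{lem-5-1}
A push preserves $\bar w$ and multiplies $\Delta(w)$ by at most $\rho$. Moreover, there is $C_2=C_2(L,\delta)\ge\sqrt\delta$ such that, for all $w\in(\R^d)^n$ and $x\in\R^d$,
\begin{gather}
\Delta(w)+\|\bar w\|\le C_2\|w\|_\pi,\qquad\|w\|_\pi\le C_2\big(\Delta(w)+\|\bar w\|\big),\label{eq-5-1}\\
\|w/y-1_n\otimes x\|_\pi+\|\nabla F(w/y)-\nabla F(1_n\otimes x)\|_\pi\le C_2\big(\Delta(w)+\|\bar w-x\|\big).\label{eq-5-2}
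\end{gather}
\end{lem}

\begin{proof}
Column stochasticity preserves $\bar w$ and gives $\sum_iy_i=n$. So the components of $w-y\otimes\bar w$ sum to zero, and $W$ acts on this vector as $W-\pi1_n^\top$. This proves the first claim.

Since $y(t)\to n\pi$, we have $\delta^{-1}\le n\pi_i\le\delta$. Thus $\|w\|_\pi$ is within a factor $\sqrt\delta$ of $(\frac1n\sum_i\|w_i\|^2)^{1/2}$. Together with $y_i\le\delta$, this gives \eqref{eq-5-1}. For \eqref{eq-5-2}, write
\[
w/y-1_n\otimes x=(w-y\otimes\bar w)/y+1_n\otimes(\bar w-x),
\]
and use $y_i\ge\delta^{-1}$ and the fact that $\nabla F$ is $L$-Lipschitz for $\|\cdot\|_\pi$.
\end{proof}

The identity $\bar V=\bar Q$ holds initially and is preserved by every step of the algorithm. Put $\vartheta=\rho^{m_*/2}$. For $0<D\le E$, we say that the algorithm is \emph{in state $(D,E)$} if
\begin{equation}\label{eq-5-3}
\|\bar X-x_*\|\le D,\quad\Delta(X)\le\vartheta D,\quad\|Q-\nabla F_*\|_\pi\le2C_2E,\quad\Delta(V)\le E .
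\end{equation}
Here $D$ bounds the present error, and $E$ bounds the error at the last tracking step. Pushes preserve \eqref{eq-5-3}. By Assumption \ref{ass-3}, the algorithm starts in state $(1,1)$.

In the next two lemmas, $C$ denotes constants that depend only on $H,\mu,L,\delta$, and not on $m_*$. The average of $\nabla F_*$ is zero, so $\|\bar V\|=\|\bar Q\|\le CE$ in state $(D,E)$. By \eqref{eq-5-1}, we then have
\begin{equation}\label{eq-5-4}
\|V+\nabla F(z)-Q\|_\pi\le CE+\|\nabla F(z)-\nabla F_*\|_\pi\qquad\text{for every }z .
\end{equation}

\begin{lem}\label{lem-5-2}
Let $m_*$ be sufficiently large, depending only on $H,\mu,L,\rho,\delta$. If a block with counter $j$ starts in state $(D,E)$ with $D=R^jE$, then it ends in state $(RD,E)$.
\end{lem}

\begin{proof}
Let $x_0=\bar X$, and let $x_1,\dots,x_H$ be given by \eqref{eq-2-1}. Since $\nabla f$ is $L$-Lipschitz and vanishes at $x_*$, we have $\|x_k-x_*\|\le CD$ for all $k$. We show by induction on $k<H$ that, from the end of step $k$ until the end of the block,
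\begin{equation}\label{eq-5-5}
\|\bar G_k-\nabla f(x_k)\|\le C\vartheta D,\qquad\Delta(G_k)\le C\vartheta^2D .
\end{equation}

Assume this for all smaller indices. At step $k$, the vector $w=X-\sum_{l<k}\alpha_{k,l}G_l$ satisfies $\Delta(w)+\|\bar w-x_k\|\le C\vartheta D$. By \eqref{eq-5-2}, the point $z=w/y$ satisfies
\[
\|\nabla F(z)-\nabla F(1_n\otimes x_k)\|_\pi\le C\vartheta D .
\]
Because $\bar V=\bar Q$, the average of $G_k$ equals that of $\nabla F(z)$. This gives the first bound in \eqref{eq-5-5}.

We also obtain $\|\nabla F(z)-\nabla F_*\|_\pi\le CD\le CE$. Thus \eqref{eq-5-4} and \eqref{eq-5-1} show that $\Delta(G_k)\le CE$ when $G_k$ is formed. After $m_j$ pushes, \eqref{eq-2-2} gives $\Delta(G_k)\le C\vartheta^2R^jE=C\vartheta^2D$. This completes the induction.

Let $X^+$ be the value of $X$ after line 7. Theorem \ref{thm-2-1} and \eqref{eq-5-5} give
\[
\|\bar X^+-x_*\|\le\|x_H-x_*\|+C\vartheta D\le\Big(\frac R2+C\vartheta\Big)D .
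\]
The old $X$ was pushed at least $m_*$ times during the block, so
\[
\Delta(X^+)\le\vartheta^3D+C\vartheta^2D\le C\vartheta^2D .
\]
Both bounds are as required once $C\vartheta\le R/2$. The conditions on $Q$ and $V$ are unaffected by the block.
\end{proof}

\begin{lem}\label{lem-5-3}
Let $m_*$ be sufficiently large, depending only on $H,\mu,L,\rho,\delta$. If a tracking step with counter $j$ starts in state $(D,E)$ with $D=R^jE$, then its waiting period ends in state $(D,D)$.
\end{lem}

\begin{proof}
By \eqref{eq-5-2}, the new value $Q=\nabla F(X/y)$ satisfies $\|Q-\nabla F_*\|_\pi\le2C_2D$. By \eqref{eq-5-4} and \eqref{eq-5-1}, the new value of $V$ satisfies $\Delta(V)\le CE$. After $m_j$ pushes we have $\Delta(V)\le C\vartheta^2D$, which is at most $D$ for large $m_*$. The variable $X$ is only pushed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-2}]
Fix $m_*$ as in Lemmas \ref{lem-5-2} and \ref{lem-5-3}. By induction, each block and each tracking step starts in a state $(D,E)$ with $D=R^jE$, where $j$ is the current counter. Moreover, $D=R^{B'}$, where $B'$ is the total number of blocks completed so far. The first two bounds in \eqref{eq-5-3} also persist during waiting periods. They therefore hold at time $T$ with $D=R^B$, and \eqref{eq-5-2} gives $\err\le2\sqrt\delta\,C_2R^B$.
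\end{proof}

We can now finish the proof of the main theorem. Below, constants may depend on $\theta,\mu,L,\rho,\delta$.

\begin{proof}[Proof of Theorem \ref{thm-1} (2)]
Put $c=\log(1/R)/b$ and $c_1=\sqrt{2/(Hc)}$. Then
\[
c_1\log\frac1R=\sqrt{\frac{2b\log(1/R)}{H}}\longrightarrow\sqrt{2ab}\qquad\text{as }H\to\infty .
\]
Fix $H$ such that this quantity is at least $(1-\theta/2)\sqrt{2ab}$, and take $m_*$ from Theorem \ref{thm-2-2}.

Since $m_j\le m_*+1+cj$, the blocks with counters $0,\dots,p-1$ take at most $\frac{Hc}2(p+C)^2$ rounds in total. Hence at least $c_1\sqrt\ell-C$ such blocks fit into $\ell$ rounds.

Let $B_k$ be the number of blocks completed in the $k$-th stretch, and let $B=\sum_kB_k$. Let $\ell_k'$ be the number of rounds of that stretch spent in a waiting period. These rounds form an initial segment of the stretch. If they do not exhaust it, the algorithm then starts again with counter $0$. So for any $\theta'>0$,
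\[
B_k\ge c_1\sqrt{\ell_k-\ell_k'}-C\ge c_1\Big(\sqrt{\ell_k}-\theta'\ell_k'-\frac1{\theta'}\Big)-C .
\]
A waiting period that begins right after the $k$-th stretch lasts at most $m_{B_k}$ rounds. Therefore $\sum_k\ell_k'\le cB+(m_*+1)M$. We choose $\theta'=\theta/(2cc_1)$ and sum over $k$ to get
\[
\Big(1+\frac\theta2\Big)B\ge c_1\Gamma(\cT)-C(M+1).
\]
Since $(1-\theta/2)/(1+\theta/2)\ge1-\theta$, it follows that
\[
B\log\frac1R\ge(1-\theta)\sqrt{2ab}\,\Gamma(\cT)-C(M+1).
\]
Theorem \ref{thm-2-2} now gives the stated estimate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-1}]
Choose $\theta_1\in(0,1)$ with $(1+\theta_1)^{-2}\ge1-\theta$ and $(1-\theta_1)^{-2}\le1+\theta$. Let $C'$ be the constant of Theorem \ref{thm-1} for $\theta_1$.

Suppose that a method with at most $M$ tracking rounds reaches error $e^{-K}$ in $T$ rounds on every admissible problem. The Cauchy--Schwarz inequality gives $\Gamma(\cT)\le\sqrt{(M+1)T}$, so part (1) of the theorem yields
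\[
K\le(1+\theta_1)\sqrt{2ab(M+1)T}+C'(M+1).
\]
Consequently,
\[
T\ge\frac{\big(\max\{K-C'(M+1),0\}\big)^2}{(1+\theta_1)^2\,2ab(M+1)}\ge(1-\theta)\frac{K^2}{2ab(M+1)}-\frac{C'K}{ab}.
\]

For the upper bound, let $M'=\min\{M,\lfloor K\rfloor\}$. Use $M'$ tracking rounds that separate $M'+1$ stretches of equal length
\[
\ell=\bigg\lceil\frac{\big(K/(M'+1)+C'\big)^2}{(1-\theta_1)^2\,2ab}\bigg\rceil .
\]
Part (2) of the theorem gives $\err\le e^{-K}$. We have $M'+1\le2K$ and $K^2/(M'+1)\le K^2/(M+1)+K$. The number of rounds is therefore
\[
(M'+1)\ell+M'\le(1+\theta)\frac{K^2}{2ab(M+1)}+CK .
\]
The last two assertions of the corollary follow directly from these bounds.
\end{proof}

\end{document}
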